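# A short proof of asymptotic optimality for information collection on a graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Ryzhov and Powell derived the knowledge gradient policy for learning the best path in a finite acyclic graph, with independent Gaussian priors on the edges and Gaussian noise of known variance. They also proved that the policy is asymptotically optimal. We give short, self-contained proofs of their formula and their optimality theorem, with no added assumptions. The main step is one application of Markov's inequality, which controls the expected uncertainty about an edge through the increments of a bounded, nondecreasing sequence of numbers. The argument needs no general consistency theorem, no martingale convergence, and no count of how often an edge is measured.

## 1 Introduction

Consider a decision-maker who must select a path in a finite acyclic graph. The edge values are unknown and have independent Gaussian priors. Before selecting, she may take $N$ measurements with Gaussian noise, one edge at a time. The knowledge gradient (KG) policy spends each measurement on the edge that most increases, in expectation, the estimated value of the best path. Ryzhov & Powell (2011) compute this policy in closed form (their Theorem 3.1). They then show that the expected value of the selected path converges, as $N\to\infty$, to that of the true best path (their Theorem 3.2).

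The second result is the harder one, because a myopic policy might neglect a relevant edge forever. Ryzhov and Powell exclude this by invoking a general theorem from a manuscript version of Frazier & Powell (2011). To verify its hypotheses, they introduce three measures of risk reduction and prove four propositions about their zeros and continuity. The convergence argument itself lies inside the cited theorem.

The KG rule originates in ranking and selection, with Gupta & Miescke (1996). Its asymptotic optimality was proved by Frazier et al. (2008) for independent priors, by Frazier et al. (2009) for correlated priors, and by Ryzhov & Powell (2012) for linear programs. Li & Gao (2022) obtain consistency in ranking and selection from pathwise lower bounds on the number of times each alternative is measured.

The work closest to ours is the supermartingale approach of Bect et al. (2019), which covers a much larger class of Gaussian models. Applied to a graph, that approach has four parts. First, the one-step gains telescope, so they tend to zero. Second, the beliefs converge almost surely, by martingale convergence. Third, one passes to the limit in the gain and shows that a belief with zero gain has zero risk. Fourth, uniform integrability turns the almost sure conclusion into one about expectations.

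We borrow the first part, and need it only for a sequence of real numbers. In place of the other three, we bound the knowledge gradient from below by a *linear* function of two quantities: the standard deviation of the next update, and a gap between two paths. Because the bound is linear, we can take expectations immediately and never study the limit of a sample path. Elementary bounds on the same Gaussian expectation have been used before, notably in the analysis of expected improvement by Bull (2011).

Our contributions are as follows. 1) We prove asymptotic optimality from the Bayesian updating equations, using only the Markov and Jensen inequalities. 2) We cover edges that lie on every path or on none, for which the comparison path of Ryzhov and Powell is undefined. 3) We obtain from the same argument an explicit, though slowly decaying, bound for finite budgets.

Section 2 states the model. Section 3 proves the two theorems, numbered as in the original, and then the finite-budget bound.

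## 2 Mathematical model

Let $E$ be a finite set of edges, and let $\mathcal P$ be a nonempty family of subsets of $E$, called *paths*. In Ryzhov & Powell (2011), $\mathcal P$ consists of the paths with $T$ edges that leave a fixed node of an acyclic graph. Our proofs apply to any $\mathcal P$. We maximize total value; shortest-path problems follow by a change of sign.

### 2.1 Learning about edges

The edge values $\mu_e\sim\mathcal N(\mu_e^0,(\sigma_e^0)^2)$ are independent. Measuring $e$ reveals $\mu_e$ plus independent $\mathcal N(0,\lambda_e^2)$ noise, where $\lambda_e>0$ is known. Write $\mathcal F^n$ for the history of the first $n$ measurements and $\mathbb E^n$ for expectation given $\mathcal F^n$.

We use the standard Gaussian updating rules (DeGroot 1970). Given $\mathcal F^n$, the values remain independent, with $\mu_e\sim\mathcal N(\mu_e^n,(\sigma_e^n)^2)$. If $e$ is measured next, only the belief about $e$ changes, according to

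$$
\mu_e^{n+1}=\mu_e^n+\tilde\sigma_e^n Z,\qquad
(\sigma_e^{n+1})^2=(\sigma_e^n)^2-(\tilde\sigma_e^n)^2,\qquad
\tilde\sigma_e^n=\frac{(\sigma_e^n)^2}{\sqrt{(\sigma_e^n)^2+\lambda_e^2}},
\tag{1}
$$

where $Z$ is standard Gaussian given $\mathcal F^n$. Put $c=\max_e\sqrt{(\sigma_e^0)^2+\lambda_e^2}$. Since $\sigma_e^n\le\sigma_e^0$, the last formula in (1) gives

$$
\mathbb E(\mu_e-\mu_e^n)^2=\mathbb E(\sigma_e^n)^2\le c\,\mathbb E\tilde\sigma_e^n.
\tag{2}
$$

### 2.2 Estimating the value of the best path

The true and estimated values of a path $p$, and of the best path, are

$$
V^p=\sum_{e\in p}\mu_e,\qquad V^{p,n}=\sum_{e\in p}\mu_e^n,\qquad
V=\max_{p\in\mathcal P}V^p,\qquad V^n=\max_{p\in\mathcal P}V^{p,n}.
$$

After $N$ measurements we select a path attaining $V^N$. Its expected true value is $\mathbb EV^N$.

Call an edge *contested* if some path contains it and some path avoids it. Let $C$ be the set of contested edges. For $e\in C$, define the gap

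$$
\Delta_e^n=\Big|\max_{p\ni e}V^{p,n}-\max_{p\not\ni e}V^{p,n}\Big|.
\tag{3}
$$

The larger of the two maxima is $V^n$. The smaller is the quantity that Ryzhov and Powell denote by $V^n_{ij}(s^n)$ when $e=(i,j)$.

## 3 The knowledge gradient policy

The knowledge gradient of an edge is

$$
\nu_e^n=\mathbb E_e^n\left(V^{n+1}-V^n\right),
$$

where the subscript on the expectation means that $e$ is measured next. At each time $n$, the KG policy measures an edge maximizing $\nu_e^n$. Ties may be broken by any $\mathcal F^n$-measurable rule. The policy does not depend on $N$, so we consider a single infinite run.

### 3.1 Computation of the KG policy

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $f(z)=z\Phi(z)+\phi(z)$. The following proof condenses the computation of Ryzhov and Powell by using the symmetry of $Z$.

**Theorem 3.1.** *In the model of Section 2, $\nu_e^n=0$ for $e\notin C$, while for $e\in C$,*

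$$
\nu_e^n=\mathbb E^n\left(\tilde\sigma_e^nZ-\Delta_e^n\right)^+
=\tilde\sigma_e^n\,f\!\left(-\frac{\Delta_e^n}{\tilde\sigma_e^n}\right).
\tag{4}
$$

*The last expression is read as zero when $\tilde\sigma_e^n=0$.*

**Proof:** Measuring $e$ adds $t=\tilde\sigma_e^nZ$ to the estimate of every path through $e$ and leaves the other estimates unchanged. If $e\notin C$, then $V^{n+1}-V^n$ is identically $t$ or identically $0$, and has conditional mean zero.

If $e\in C$, let $a$ and $b$ be the first and second maxima in (3). Then

$$
V^{n+1}-V^n=\max(a+t,b)-\max(a,b)=
\begin{cases}
(t-\Delta_e^n)^+ & \text{if } a\le b,\\
t+(-t-\Delta_e^n)^+ & \text{if } a>b.
\end{cases}
$$

Given $\mathcal F^n$, the variable $t$ is symmetric about zero, so both lines have conditional mean $\mathbb E^n(t-\Delta_e^n)^+$. The second equality in (4) follows from $\mathbb E(Z-x)^+=\phi(x)-x\Phi(-x)=f(-x)$. $\square$

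### 3.2 Asymptotic optimality of the KG policy

Let $R(p)=V-V^p$ be the loss from selecting $p$. A policy is *asymptotically optimal* if $\mathbb E\min_p\mathbb E^NR(p)$ converges to the risk under perfect information, which is $\mathbb E\min_pR(p)=0$. Because $\mathbb E^NV^p=V^{p,N}$, we have

$$
0\le \mathbb E\min_p\mathbb E^NR(p)=\mathbb EV-\mathbb EV^N.
\tag{5}
$$

**Theorem 3.2.** *In the model of Section 2, the KG policy is asymptotically optimal:*

$$
\lim_{N\to\infty}\mathbb EV^N=\mathbb EV.
$$

**Proof:** Put $v_n=\mathbb EV^n$ and $M=\sum_{e\in E}\mathbb E|\mu_e|<\infty$.

*Step 1: The expected gains tend to zero.* Both $V^n$ and each $\Delta_e^n$ are sums of the time-$n$ edge estimates with coefficients in $\{-1,0,1\}$. Jensen's inequality gives $\mathbb E|\mu_e^n|\le\mathbb E|\mu_e|$ for every edge, so

$$
\mathbb E|V^n|\le M,\qquad \mathbb E\Delta_e^n\le M\quad(e\in C).
\tag{6}
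$$

By the definition of the policy and Theorem 3.1,

$$
v_{n+1}-v_n=\mathbb E\max_{e}\nu_e^n\ge0.
\tag{7}
$$

Thus $(v_n)$ is bounded and nondecreasing, and $v_{n+1}-v_n\to0$.

*Step 2: Small gains force small uncertainty.* Fix $e\in C$ and $z>0$. The variable $(\tilde\sigma_e^nZ-\Delta_e^n)^+$ in (4) is nonnegative, and it is at least $z\tilde\sigma_e^n-\Delta_e^n$ on the event $\{Z\ge z\}$. Hence, as in Markov's inequality,

$$
\nu_e^n\ge\Phi(-z)\left(z\tilde\sigma_e^n-\Delta_e^n\right).
\tag{8}
$$

Taking expectations and using (6) and (7), we obtain

$$
\mathbb E\tilde\sigma_e^n\le\frac Mz+\frac{v_{n+1}-v_n}{z\,\Phi(-z)}.
\tag{9}
$$

By Step 1, $\limsup_n\mathbb E\tilde\sigma_e^n\le M/z$. Since $z$ is arbitrary, $\mathbb E\tilde\sigma_e^n\to0$.

*Step 3: Small uncertainty gives small risk.* Let $p^*$ attain $V$. Since $V^n\ge V^{p^*,n}$,

$$
V-V^n\le\sum_{e\in p^*}(\mu_e-\mu_e^n).
$$

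An edge that lies on every path always appears in this sum, and its term has mean zero. All other edges of $p^*$ are contested. By (5), Jensen's inequality and (2),

$$
0\le\mathbb EV-v_n\le\sum_{e\in C}\mathbb E|\mu_e-\mu_e^n|
\le\sum_{e\in C}\sqrt{c\,\mathbb E\tilde\sigma_e^n}.
\tag{10}
$$

The right-hand side tends to zero by Step 2. $\square$

**Remark 3.1.** The statement that edges are measured infinitely often, usually a step toward consistency, is here a consequence of the proof. For $e\in C$, the sequence $\sigma_e^n$ is nonincreasing, and $\mathbb E(\sigma_e^n)^2\to0$ by (2) and Step 2. Its limit is therefore zero almost surely. Finitely many updates (1) cannot reduce a positive variance to zero. So, almost surely, KG measures every contested edge with $\sigma_e^0>0$ infinitely often.

### 3.3 A bound for finite budgets

Letting $z$ depend on the budget makes the proof quantitative.

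**Corollary 3.1.** *In the model of Section 2, let $N\ge3$ and define $z_N>0$ by $\Phi(-z_N)=1/N$. With $c$ and $M$ as above, the KG policy satisfies*

$$
0\le\mathbb EV-\mathbb EV^N\le|C|\sqrt{\frac{3cM}{z_N}}.
$$

**Proof:** By (1), $\tilde\sigma_e^n$ is an increasing function of $\sigma_e^n$, so it is nonincreasing in $n$. For $e\in C$, average (9) over $n=0,\dots,N-1$ with $z=z_N$. Together with (6), this gives

$$
\mathbb E\tilde\sigma_e^N\le\frac{M+v_N-v_0}{z_N}\le\frac{3M}{z_N}.
$$

Now apply (10). $\square$

Since $z_N\sim\sqrt{2\log N}$, the bound has order $(\log N)^{-1/4}$. We do not claim that this rate is sharp. For ranking and selection, Wang & Powell (2016) give finite-time guarantees under a submodularity assumption, and Li & Gao (2022) obtain much faster eventual rates when the true values are fixed. Corollary 3.1 concerns the risk averaged over the prior, and holds for every family of paths.

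## 4 Conclusion

For independent Gaussian priors and Gaussian noise of known variance, the asymptotic optimality of KG on an acyclic graph rests on two facts. The total expected gain from measurement is finite, and an uncertain edge offers an appreciable gain unless its gap is large. Inequality (8) states the second fact in linear form, so a bound on the *expected* gap is enough, and the prior supplies that bound. This is why the proof can dispense with limiting beliefs and with continuity of the knowledge gradient.
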